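\documentclass[a4paper,envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,longtable}
\usepackage[unicode]{hyperref}

\def\X{\mathcal{X}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\Mn{M_{\mathrm{norm}}}
\def\Hr{H_{\mathrm{rav}}}
\def\BR{{B\!R}}
\def\nBR{{\overline{B}\!R}}
\def\BnR{{B\!\overline{R}}}
\def\nBnR{{\overline{B}\!\overline{R}}}
\def\tgeq{\stackrel{\times}{\geq}}
\def\tleq{\stackrel{\times}{\leq}}
\def\teq{\stackrel{\times}{=}}

\title{Solomonoff Induction Learns as Much from Green Apples as from Black Ravens}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
\emph{Hempel's paradox} asks whether a green apple confirms the hypothesis $H$
that all ravens are black. The standard Bayesian answer is that it does, but far
less than a black raven. We show that in the long run Solomonoff induction makes
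no such distinction. In every computable stochastic environment where $H$ is true,
the posterior probability that $H$ is false after $t$ observations, divided by the
tail $\Omega-\Omega_t$ of Chaitin's number, converges in probability to a positive
finite limit. Asymptotically, the weight of evidence of a stretch of observations
therefore depends only on when it begins and ends. The same law holds for every
universal machine and every hypothesis that is falsifiable but not verifiable.
We also determine the almost sure lower and upper envelopes of the posterior,
characterize the random strings that attain this rate, and show that normalizing
the prior makes confirmation polynomially slower on noisy data. The main tool is
an extension of the limit theorem of Barmpalias and Lewis-Pye from reals to trees.
\end{abstract}

\section{Introduction}

A theory of induction should say whether a general law is supported by
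observations, and it should say by how much. Solomonoff's
theory~\cite{Sol64,Sol78} gives both questions a precise meaning. Its prior $M$ is
the distribution of the output of a universal monotone Turing machine on random
input, and beliefs are obtained by conditioning $M$ on the data.

The first question has a satisfactory answer. If the data are drawn from a
computable distribution in which all ravens are black, then the belief in the
hypothesis $H$ that all ravens are black tends to one~\cite{BD62,Hut07,RH11}.
This tells us nothing about the speed of confirmation, or about which
observations are responsible for it.

The second question is at the center of the \emph{paradox of
confirmation}~\cite{Hem45}. By Nicod's criterion, a law is confirmed by its
instances. A green apple is an instance of `whatever is not black is not a raven',
which is equivalent to $H$. So it seems that ornithology can be done in an orchard.
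The \emph{standard Bayesian solution} accepts that the apple confirms $H$, but
holds that it does so to a much smaller degree than a black
raven~\cite{Goo60,Vra04}. Whether this is right depends on the prior, and the
paradox appears in Hutter's list of open problems for the universal
prior~\cite[Sec.~4]{Hut09}.

Leike and Hutter~\cite{LH15} studied the \emph{sign} of a single update. They
proved that on a computable string compatible with $H$ the belief in $H$ drops
infinitely often, so Nicod's criterion fails, and that it drops only finitely often
once $M$ is normalized. Their method does not extend to stochastic data, and it
does not compare amounts of confirmation. It is not even clear that such a
comparison can be independent of the universal machine. Different universal priors
merge, but this says only that the difference of two small probabilities tends to
zero, whereas weights of evidence depend on their ratio. (See~\cite{Net23} for a
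discussion of machine dependence.)

We determine the amount of confirmation asymptotically. Let $\Omega_t$ be a
computable increasing approximation to Chaitin's number $\Omega$, and let
$\tau_t:=\Omega-\Omega_t$. If $X$ is drawn from any computable measure in which $H$
is true, then
\[
\frac{1-M(H\mid X_{1:t})}{\tau_t}\;\longrightarrow\;c_H(X)\in(0,\infty)
\qquad\text{in probability}
\]
(Theorem~\ref{thm:law}). The limit cancels from Bayes factors. Hence the
observations between times $s$ and $t$ have weight of evidence
$\log(\tau_s/\tau_t)+o(1)$ in probability, whether they are ravens, apples, or a
random mixture (Corollary~\ref{cor:apples}). This expression is the same for all
universal machines and for all hypotheses that can be falsified but not verified.

We then describe the behavior on individual strings. Almost surely $c_H(X)$ is the
lower limit of the ratio above. For a Martin-L\"of random string, this lower limit
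is finite exactly if the string is 2-random (Theorem~\ref{thm:2random}). On noisy
i.i.d.\ data the upper limit is infinite, so convergence in probability cannot be
improved to almost sure convergence, and the size of the excursions is given by an
integral test (Theorem~\ref{thm:test}). For the normalized prior the rate remains
$\tau_t$ on computable strings, but is polynomially slower on noisy i.i.d.\ data
(Theorem~\ref{thm:norm}). With that prior, a stream of green apples confirms $H$
\emph{better} than a random sample that consists of $99\%$ black ravens.

The closest mathematical results come from algorithmic randomness. Ku\v{c}era and
Slaman~\cite{KS01} showed that the tail of every computable convergent series of
nonnegative terms is $O(\tau_t)$, and Bauwens~\cite[Lem.~5]{Bau15} proved such a
bound for the tails of randomness tests on 2-random strings. Bounds of this kind
give the order of magnitude of the posterior, but not the convergence of the ratio.
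Barmpalias and Lewis-Pye~\cite{BL17} proved convergence for a single computable
series; see \cite{Mil17,AS27} for other proofs and \cite{ST26} for an account of
extensions to other classes of reals. In our problem the series changes with every
observation. Theorem~\ref{thm:tree} is a limit theorem for this situation.
A list of notation is given at the end of the paper.

\section{Preliminaries}

For a finite alphabet $\X$ we write $\X^*$ for the finite strings, $\X^\infty$ for
the infinite strings, and $\X^\sharp$ for their union. The letters $u,x,y,z$ denote
finite strings, $\epsilon$ is the empty string, and $X$ is an infinite string with
prefixes $X_{1:t}$. We write $\sqsubseteq$ for `is a prefix of' and $\sqsubset$ for
`is a proper prefix of'. The cylinder $\Gamma_x\subseteq\X^\sharp$ consists of all
extensions of $x$. The relations $\tleq$, $\tgeq$, and $\teq$ hold up to positive
constant factors, and c.e.\ means computably enumerable.

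As in \cite{LH15}, a \emph{semimeasure} is a probability distribution $\nu$ on
$\X^\sharp$. We abbreviate $\nu(x):=\nu(\Gamma_x)$, so that
$\nu(\{x\})=\nu(x)-\sum_{a\in\X}\nu(xa)$. A \emph{measure} is a semimeasure
concentrated on $\X^\infty$. Let $U$ be any monotone machine that is universal in
the usual sense: it simulates each monotone machine after reading a suitable prefix.
\emph{Solomonoff's prior} $M$ is the distribution of the output of $U$ on fair coin
flips. Every lower semicomputable semimeasure $\nu$ is the output distribution of
some monotone machine~\cite[Sec.~4.5]{LV08}, so there is a $w_\nu>0$ with
\begin{equation}\label{eq:dom}
M(A)\geq w_\nu\,\nu(A)\qquad\text{for all measurable }A\subseteq\X^\sharp.
\end{equation}
We write $M^{\emptyset'}$ and $M^{\emptyset''}$ for Solomonoff's prior relative to
the halting problem $\emptyset'$ and to its jump. The \emph{normalized prior} is the
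measure given by $\Mn(xa):=\Mn(x)M(xa)/\sum_{b\in\X}M(xb)$.

Throughout, $\mu$ is a computable measure, the \emph{environment}. Expectations and
the phrases `almost surely' and `in probability' refer to $X\sim\mu$. For every
semimeasure $\nu$ the ratio $\nu(X_{1:t})/\mu(X_{1:t})$ is a nonnegative
supermartingale, so it almost surely has a finite limit. For $\nu=M$ the limit is at
least $w_\mu$. Therefore
\[
\frac{d\nu}{dM}(X):=\lim_{t\to\infty}\frac{\nu(X_{1:t})}{M(X_{1:t})}
\]
exists and is finite almost surely. We also use dominated convergence for
conditional expectations.

\begin{lemma}[{\cite[Thm.~4.6.10]{Dur19}}]\label{lem:hunt}
If $V_t:\X^\infty\to[0,1]$ are measurable and $V_t\to V$ almost surely, then
$\E[V_t\mid X_{1:t}]\to V$ almost surely.
\end{lemma}

Let $\Omega$ be the halting probability of a universal prefix-free machine. It is
Martin-L\"of random and Turing equivalent to $\emptyset'$~\cite{DH10}. Fix a
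computable sequence of rationals $0=\Omega_0<\Omega_1<\dots$ with limit
$\Omega_\infty:=\Omega$, and put
\[
\omega_t:=\Omega_{t+1}-\Omega_t,\qquad
\tau_t:=\Omega-\Omega_t=\sum_{s\geq t}\omega_s .
\]
These choices are made once and are unrelated to $U$.

\begin{lemma}[{Barmpalias and Lewis-Pye \cite[Thm.~1.7]{BL17}}]\label{lem:BL}
Let $(\gamma_t)$ be a computable nondecreasing sequence of rationals with finite
limit $\gamma$. Then $\partial\gamma:=\lim_t(\gamma-\gamma_t)/\tau_t$ exists, is
finite, and depends only on $\gamma$.
\end{lemma}
The cited theorem is stated for random $\gamma$; the general case follows by
applying it to the random real $\gamma+\Omega$. The notation $\partial$ is
Miller's~\cite{Mil17}.

A string $X$ is \emph{$\mu$-Martin-L\"of random} iff
$M(X_{1:t})\teq\mu(X_{1:t})$ \cite[Sec.~4.5]{LV08}. It is \emph{$\mu$-2-random} iff
it is $\mu$-Martin-L\"of random relative to $\emptyset'$, which holds almost surely.
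Let $\lambda$ be Lebesgue measure on $[0,1]$. Van Lambalgen's theorem for
$\mu\times\lambda$ gives the following.

\begin{lemma}[{\cite{Lam90,DH10}}]\label{lem:vL}
The string $X$ is $\mu$-2-random iff the pair $(X,\Omega)$ is
$(\mu\times\lambda)$-Martin-L\"of random. In this case $\Omega$ is Martin-L\"of
random relative to $X$.
\end{lemma}

The next lemma is the relativized form of the known fact that approximations to
$\Omega$ cannot be accelerated~\cite{BL17,MT20}.

\begin{lemma}[Slow Tails]\label{lem:slow}
If $X$ is $\mu$-2-random and $t_0<t_1<\dots$ is computable from $X$, then
$\tau_{t_{i+1}}/\tau_{t_i}\to1$. In particular, $\tau_{\phi(t)}/\tau_t\to1$ for every
computable $\phi$ with $\phi(t)\geq t$.
\end{lemma}
\begin{proof}
For rational $\eps>0$ consider the open intervals with left endpoint $\Omega_{t_i}$
and length $(\Omega_{t_{i+1}}-\Omega_{t_i})/\eps$. Their total length is finite, so
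they form a Solovay test relative to $X$, and only finitely many contain $\Omega$.
The $i$-th interval contains $\Omega$ iff $\tau_{t_{i+1}}<(1-\eps)\tau_{t_i}$. For
the second claim take $t_{i+1}:=1+\max_{t\leq t_i}\phi(t)$. Then
$t_{i-1}\leq t\leq t_i$ implies $t_{i-1}\leq t\leq\phi(t)\leq t_{i+1}$.
\qed
\end{proof}

\section{Solomonoff and Falsifiable Hypotheses}

\paragraph{Setup.}
A hypothesis is a set $H\subseteq\X^\sharp$, with complement $H^c$. We call $H$
\emph{falsifiable} iff $H^c=\bigcup_{y\in W}\Gamma_y$ for a c.e.\ set $W$ of
\emph{falsifying strings}. We call it \emph{unverifiable} iff every finite string
has an extension in $H^c$.

The main example is the formalization of the raven problem from~\cite{RH11,LH15}.
The alphabet is $\{\BR,\nBR,\BnR,\nBnR\}$, where $B$ stands for black, $R$ for
raven, and a bar for negation. A green apple is an observation $\nBnR$. The
hypothesis $\Hr$ consists of the strings in which $\nBR$ does not occur. It is
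falsifiable and unverifiable.

We need one more example. For an integer $C\geq1$, let $H_C$ be the hypothesis whose
falsifying strings are those $y$ with $M(y)>C\mu(y)$. The sets $H_C$ are falsifiable
and increase with $C$, and almost every $X$ belongs to one of them.

\paragraph{Doubt and Weight of Evidence.}
We call $M(H^c\mid X_{1:t})$ the \emph{doubt} in $H$ at time $t$. The \emph{weight of
evidence} of the observations $X_{s+1},\dots,X_t$ is the amount by which they raise
the log-odds of $H$:
\[
W_{s,t}(X):=\log\frac{M(H\mid X_{1:t})}{M(H^c\mid X_{1:t})}
           -\log\frac{M(H\mid X_{1:s})}{M(H^c\mid X_{1:s})}.
\]

A \emph{mass function} is a lower semicomputable $f:\X^*\to[0,1]$ with
$\sum_yf(y)\leq1$. For $S\subseteq\X^*$ let $f(S):=\sum_{y\in S}f(y)$. The
\emph{tail} of $f$ is $F(x):=\sum_{y\sqsupseteq x}f(y)$. The following lemma
translates questions about doubt into questions about tails.

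\begin{lemma}[Doubt Is a Tail]\label{lem:tail}
Let $H$ be falsifiable.
\begin{enumerate}[(i)]
\item There is a mass function $f$ whose tail satisfies
$F(x)=M(H^c\cap\Gamma_x)$ for all finite $x\in H$.
\item If $H$ is unverifiable, then the tail $G$ of every mass function $g$ satisfies
$M(H^c\cap\Gamma_x)\tgeq G(x)$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Run $U$ on coin flips while enumerating $W$. As soon as some prefix of the output
has appeared in $W$, record the shortest such prefix. Let $f(y)$ be the probability
that $y$ is recorded. The output is in $H^c$ iff some $y$ is recorded. This $y$ cannot
be a prefix of $x\in H$, so the output extends $x$ iff $y\sqsupseteq x$.

(ii) From $y$ we can compute a finite extension $y^*\in H^c$. Put mass $g(y)$ on
$y^*$ for each $y$, and the remaining mass on $\epsilon$. This is a lower
semicomputable semimeasure $\nu$ with $\nu(H^c\cap\Gamma_x)\geq G(x)$. Now
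apply~\eqref{eq:dom}.
\qed
\end{proof}

\section{Confirming H}

For comparison, we begin with a prior that behaves as intuition demands.

\begin{example}[Only Ravens Count]\label{ex:bayes}
Give $\Hr$ prior probability $1/2$. Otherwise let each raven be black independently
with probability $\theta$, where $\theta$ is uniform on $[0,1]$. Let the times at
which ravens appear, and the colors of all other objects, have the same distribution
in all cases. Suppose that the first $t$ observations contain $r_t$ ravens, all of
them black. Then the odds against $\Hr$ are
$\int_0^1\theta^{r_t}d\theta=1/(r_t+1)$. The observations between times $s$ and $t$
have weight of evidence $\log((r_t+1)/(r_s+1))$, which is zero if they are all apples.
\hfill$\Diamond$
\end{example}

We will see that under $M$ the number $r_t+1$ is replaced by $1/\tau_t$, which does
not depend on the data.

\subsection{A Limit Theorem for Trees}

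Give each finite string the weight $Q(y):=\omega_{|y|}\mu(y)$. The extensions of $x$
then have total weight $\mu(x)\tau_{|x|}$. For $|x|\leq r\leq v\leq\infty$ with $r$
finite, we define the \emph{block}
\[
[x;r,v):=\{y\sqsupseteq x: r\leq|y|<v\},\qquad\text{so that}\quad
Q([x;r,v))=\mu(x)(\Omega_v-\Omega_r).
\]

\begin{lemma}[Covering]\label{lem:cover}
Let $S_n\subseteq\X^*$ be uniformly c.e.\ with $Q(S_n)\leq\theta^n$ for some
$\theta<1$. If each $S_n$ contains all but finitely many prefixes of $X$, then $X$ is
not $\mu$-2-random.
\end{lemma}
\begin{proof}
For $Y\in\X^\infty$ let $J_n(Y)$ be the union of the open intervals
$(\Omega_r,2\Omega_v-\Omega_r)$ over all finite $r<v$ such that $Y_{1:t}\in S_n$ for
$r\leq t<v$. Split $\{t:Y_{1:t}\in S_n\}$ into maximal runs $[r_0,v_0)$ of consecutive
integers. The intervals that come from one run lie in
$(\Omega_{r_0},2\Omega_{v_0}-\Omega_{r_0})$. Hence $J_n(Y)$ has length at most
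$2\sum_t\omega_t\one[Y_{1:t}\in S_n]$. The sets $\{(Y,\xi):\xi\in J_n(Y)\}$ are
therefore uniformly effectively open, with $(\mu\times\lambda)$-measure at most
$2Q(S_n)$. If $X_{1:t}\in S_n$ for all $t\geq r$, then taking $v$ large shows that
$\Omega\in J_n(X)$. So $(X,\Omega)$ fails a Martin-L\"of test, and
Lemma~\ref{lem:vL} applies.
\qed
\end{proof}

Let $f$ be a mass function. Choose computable rational approximations
$0\leq f_s(y)\uparrow f(y)$ with $f_s(y)=0$ for $|y|\geq s$, and put
$F_s(x):=\sum_{y\sqsupseteq x}f_s(y)$ and $F_\infty:=F$. The numbers $F_s(x)$ are
computable rationals that vanish for $s\leq|x|$ and increase to $F(x)$. By
Lemma~\ref{lem:BL}, for each \emph{fixed} $x$ there is a limit
\[
\partial F(x)=\lim_{s\to\infty}\frac{F(x)-F_s(x)}{\tau_s}.
\]
Since $F(x)-F_s(x)=\sum_{y\sqsupseteq x}(f(y)-f_s(y))$, we have for $s\geq|x|$
\begin{equation}\label{eq:super}
\sum_{a\in\X}\partial F(xa)\leq\partial F(x)
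\qquad\text{and}\qquad
\sum_{y\sqsupseteq x,\;|y|=s}F(y)\leq F(x)-F_s(x).
\end{equation}
The first inequality makes $\partial F(X_{1:t})/\mu(X_{1:t})$ a nonnegative
supermartingale. We denote its almost sure finite limit by $h(X)$.

\begin{theorem}[Limit Theorem for Trees]\label{thm:tree}
For every mass function $f$ and every computable measure $\mu$, the ratios
\[
Z_t(X):=\frac{F(X_{1:t})}{\mu(X_{1:t})\,\tau_t}
\]
satisfy $\liminf_t Z_t=h$ almost surely, and $Z_t\to h$ in probability.
\end{theorem}

The main task is the lower bound $\liminf_tZ_t\geq h$. If it fails, then along $X$ we
find blocks in which little mass is enumerated, inside them blocks in which much mass
is enumerated, inside those again blocks of the first kind, and so on. Each
alternation reduces the total weight by a constant factor. The idea of alternating
between two densities comes from the proofs of Lemma~\ref{lem:BL}
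in~\cite{BL17,Mil17}.

\begin{proof}
\emph{Step 0: Rational environments.}
We may assume that the values $\mu(x)$ are positive rationals that can be computed
exactly. To see this, let $\tilde\mu$ be the average of $\mu$ and the uniform measure.
Define a measure $\mu'$ by computing rational conditional probabilities
$\mu'(a\mid x)\geq(1-2^{-|x|-2})\tilde\mu(a\mid x)$. Then
$\mu'\geq\tilde\mu/2\geq\mu/4$, so statements that hold almost surely or in
probability for $\mu'$ also hold for $\mu$. The theorem for $\mu$ follows from the
theorem for $\mu'$ on multiplying by $\mu'(X_{1:t})/\mu(X_{1:t})$, which
$\mu$-almost surely has a positive finite limit.

For Steps 1 and 2, fix rationals $0<\alpha<\beta$. Let
\[
e(y):=\min\{s>|y| : F_s(y)>\alpha\,\mu(y)(\Omega_s-\Omega_{|y|})\},
\]
where $\min\emptyset:=\infty$. The \emph{chain} of $X$ from $r\in\mathbb N$ is the
sequence $t_0:=r$, $t_{i+1}:=e(X_{1:t_i})$, which stops if it reaches $\infty$. We
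call the strings $X_{1:t_i}$ with $t_i<\infty$ the \emph{$r$-roots}. Whether a string
is an $r$-root depends only on that string. The blocks $[y;|y|,e(y))$ of the
$r$-roots $y$ partition the strings of length at least $r$. Let $I_r$ be the event
that the chain from $r$ never stops.

\medskip\noindent
\emph{Step 1: Almost surely on $I_r$, we have $\liminf_tZ_t\geq\alpha$.}
If $e(y)<\infty$, then
\[
f\big([y;|y|,e(y))\big)\geq F_{e(y)}(y)>\alpha\,\mu(y)(\Omega_{e(y)}-\Omega_{|y|}).
\]
Let $|x|=t\geq r$, and sum this inequality over the $r$-roots $y\sqsupseteq x$ with
$e(y)<\infty$. Writing $t^+$ for the first element of the chain that is at least $t$,
we get
\[
F(x)\geq\alpha\int_{\Gamma_x}\sum_{i:\;t\leq t_i,\;t_{i+1}<\infty}
(\Omega_{t_{i+1}}-\Omega_{t_i})\,d\mu
\geq\alpha\int_{\Gamma_x\cap I_r}\tau_{t^+}\,d\mu .
\]
Thus $Z_t\geq\alpha\,\E[V_t\mid X_{1:t}]$, where $V_t:=\tau_{t^+}/\tau_t$ on $I_r$ and
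$V_t:=0$ elsewhere. For $X\in I_r$ the chain is computable from $X$, so
$V_t\to\one_{I_r}$ almost surely by Lemma~\ref{lem:slow}. The claim follows from
Lemma~\ref{lem:hunt}.

\medskip\noindent
\emph{Step 2: If every chain of $X$ stops and $h(X)>\beta$, then $X$ is not
$\mu$-2-random.}
Define the \emph{load} of a block $D=[x;r,v)$ to be $F_v(x)-F_r(x)$. We describe two
families of pairwise disjoint subblocks of $D$, using the convention
$\infty-1=\infty$.
\begin{enumerate}[(a)]
\item The \emph{light subblocks} of $D$ are the blocks
$[y;|y|,\min\{e(y)-1,v\})$, where $y$ ranges over the $r$-roots in $D$. By the
minimality of $e(y)$, each has load at most $\alpha$ times its $Q$-weight.
\item Let $r_0:=r$ and
\[
r_{i+1}:=\min\{s>r_i : F_s(x)-F_{r_i}(x)<\beta\,\mu(x)(\Omega_s-\Omega_{r_i})\}.
\]
The \emph{heavy subblocks} of $D$ are the blocks $[x;r_i,\min\{r_{i+1}-1,v\})$ with
$r_i<v$. Each has load at least $\beta$ times its $Q$-weight, and their loads sum to
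at most the load of $D$.
\end{enumerate}
Choose $t_*$ such that $\partial F(X_{1:t})>\beta\mu(X_{1:t})$ for all $t\geq t_*$.
Generation $0$ consists of the block $[\epsilon;t_*,\infty)$. Generation $n+1$
consists of the heavy subblocks of the light subblocks of the blocks of generation
$n$. Let $S_n$ be the union of the blocks of generation $n$, which are pairwise
disjoint. By (a) and (b) we have $\beta\,Q(S_{n+1})\leq\alpha\,Q(S_n)$, and hence
$Q(S_n)\leq(\alpha/\beta)^n$.

The sets $S_n$ are uniformly decidable. Indeed, suppose we know that $z$ lies in a
block $[x;r,v)$, and we know $x$ and $r$. From the functions $F_s$ with
$s\leq|z|+1$ we can decide whether $z$ lies in a light subblock, and if so find the
first two parameters of that subblock. The same holds for heavy subblocks. The value
of $v$ is not needed, since we already know that $|z|<v$.

We claim that every generation contains a block $[x;r,\infty)$ with $x\sqsubset X$
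and $r\geq t_*$. This holds for generation $0$. Given such a block, the chain of $X$
from $r$ stops, so there is an $r$-root $y\sqsubset X$ with $e(y)=\infty$. Then
$[y;|y|,\infty)$ is a light subblock. Apply (b) to it. If all $r_i$ were finite, then
summing their defining inequalities would give
$F(y)-F_{r_i}(y)\leq\beta\mu(y)\tau_{r_i}$ for every $i$. This would imply
$\partial F(y)\leq\beta\mu(y)$, contrary to $|y|\geq t_*$. So some $[y;r_i,\infty)$ is
a heavy subblock, which proves the claim. Each $S_n$ therefore contains all but
finitely many prefixes of $X$, and Lemma~\ref{lem:cover} applies.

\medskip\noindent
\emph{Step 3: Conclusion.}
By Steps 1 and 2, the event $\{\liminf_tZ_t<\alpha\text{ and }h>\beta\}$ has
probability zero. Since $\alpha<\beta$ were arbitrary, $\liminf_tZ_t\geq h$ almost
surely.

The second inequality in \eqref{eq:super} gives
$\limsup_t\E[Z_t\one_{\Gamma_x}]\leq\partial F(x)$ for every $x$. Hence for all $q>0$
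and all $n$,
\[
\limsup_{t\to\infty}\E\min\{Z_t,q\}
\leq\sum_{|x|=n}\min\{\partial F(x),\,q\mu(x)\}.
\]
As $n\to\infty$, the right side tends to $\E\min\{h,q\}$ by bounded convergence. So
$\Delta_t:=\min\{Z_t,q\}-\min\{h,q\}$ satisfies $\limsup_t\E\Delta_t\leq0$. Its
negative part is bounded and tends to zero almost surely, by the lower bound just
proved. Therefore $\E|\Delta_t|\to0$. Since $q$ is arbitrary and $h$ is finite,
$Z_t\to h$ in probability. A subsequence then converges almost surely, which gives
$\liminf_tZ_t\leq h$.
\qed
\end{proof}

\subsection{Unnormalized Solomonoff Prior}

For a hypothesis $H$ and an infinite string $X$, define
\[
c_H(X):=\liminf_{t\to\infty}\frac{M(H^c\mid X_{1:t})}{\tau_t}.
\]
This definition does not refer to an environment.

\begin{theorem}[Law of Confirmation]\label{thm:law}
Let $H$ be falsifiable and let $\mu$ be a computable measure.
\begin{enumerate}[(i)]
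\item On the event $X\in H$, the number $c_H(X)$ is almost surely finite, and
\[
\frac{M(H^c\mid X_{1:t})}{\tau_t}\to c_H(X)\qquad\text{in probability}.
\]
\item If $H$ is unverifiable, then there is a constant $\kappa>0$, independent of
$\mu$, such that for almost every $X\in H$ we have $c_H(X)\geq1/\kappa$ and
\[
\frac1\kappa\,\frac{dM^{\emptyset'}}{dM}(X)\;\leq\;c_H(X)\;\leq\;
\kappa\,\frac{dM^{\emptyset''}}{dM}(X).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $f$ from Lemma~\ref{lem:tail}\,(i). For $X\in H$,
\begin{equation}\label{eq:doubt}
\frac{M(H^c\mid X_{1:t})}{\tau_t}=Z_t(X)\,\frac{\mu(X_{1:t})}{M(X_{1:t})}.
\end{equation}
The last factor almost surely has a positive finite limit. So Theorem~\ref{thm:tree}
gives (i), together with the formula
$c_H(X)=\lim_t\partial F(X_{1:t})/M(X_{1:t})$ for almost every $X\in H$.

The value $\partial F(x)$ is the limit of a sequence of reals that are uniformly
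computable from $\emptyset'$. Hence the function $\partial F$ is computable from
$\emptyset''$. By \eqref{eq:super} it is a constant multiple of a semimeasure, so
$\partial F\tleq M^{\emptyset''}$. This proves the upper bound in (ii).

For the lower bound, run the machine that defines $M^{\emptyset'}$ for $s$ steps on
coin flips, answering its oracle queries from the first $s$ steps of an enumeration of
$\emptyset'$. Let $P_s$ be the distribution of its output. Every finite computation
with the true oracle is reproduced for all large $s$, so
$\liminf_sP_s(\Gamma_x)\geq M^{\emptyset'}(x)$. The mass function
$g(y):=\sum_s\omega_sP_s(\{y\})$ has tail $G(x)=\sum_s\omega_sP_s(\Gamma_x)$. By
Lemma~\ref{lem:BL} we may evaluate $\partial G(x)$ using the partial sums of this
series:
\[
\partial G(x)=\lim_{t\to\infty}\frac1{\tau_t}\sum_{s\geq t}\omega_sP_s(\Gamma_x)
\geq M^{\emptyset'}(x).
\]
Lemma~\ref{lem:tail}\,(ii) and Theorem~\ref{thm:tree}, applied to $g$, now give almost
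surely
\[
c_H(X)\tgeq\liminf_{t\to\infty}\frac{G(X_{1:t})}{M(X_{1:t})\,\tau_t}
=\lim_{t\to\infty}\frac{\partial G(X_{1:t})}{M(X_{1:t})}
\geq\frac{dM^{\emptyset'}}{dM}(X)\tgeq1 .
\]
The last step uses $M^{\emptyset'}\tgeq M$. Neither $f$ nor $g$ depends on $\mu$, so
the constants do not either.
\qed
\end{proof}

If $X\in H$ is computable, we can take $\mu$ to be the point mass at $X$. Then the
convergence in (i) is ordinary convergence.

\begin{corollary}[Green Apples Confirm Like Black Ravens]\label{cor:apples}
Let $H$ be falsifiable and unverifiable, and let $\mu$ be a computable measure with
$\mu(H)=1$.
\begin{enumerate}[(i)]
\item For every $\eps>0$,
\[
\lim_{s\to\infty}\;\sup_{t\geq s}\;
\mu\Big(\Big|W_{s,t}(X)-\log\frac{\tau_s}{\tau_t}\Big|>\eps\Big)=0 .
\]
\item For $H=\Hr$ there is a constant $\kappa'$, independent of $\mu$, such that almost
surely
$M(H^c\mid\nBnR^{\,t})\leq\kappa'\,M(H^c\mid X_{1:t})$ for all large $t$.
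\end{enumerate}
\end{corollary}
\begin{proof}
(i) Put $L_t:=\log\big(M(H^c\mid X_{1:t})/(M(H\mid X_{1:t})\,\tau_t)\big)$. By
Theorem~\ref{thm:law}, $L_t$ converges in probability to the finite number
$\log c_H(X)$. Moreover, $W_{s,t}-\log(\tau_s/\tau_t)=L_s-L_t$.

(ii) For large $t$ we have $M(H^c\mid\nBnR^{\,t})\leq2c_H(\nBnR^\infty)\tau_t$ and,
almost surely, $M(H^c\mid X_{1:t})\geq\tau_t/(2\kappa)$.
\qed
\end{proof}

Part (ii) says that no computable way of sampling, however rich in ravens, improves on
a stream of apples by more than one fixed factor in the limit.

The same order of magnitude governs statistical hypotheses that no finite sample can
falsify. For example, the next corollary applies when $N$ is the set of strings in which
the frequency of black ravens does not tend to $1/3$.

\begin{corollary}[Statistical Hypotheses]
Let $N\subseteq\X^\infty$ be measurable with $\mu(N)=0$. Then
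$M(N\mid X_{1:t})/\tau_t$ is bounded in probability. If there is a symbol $a$ such that
$ya^\infty\in N$ for all $y$, then its lower limit is almost surely positive.
\end{corollary}
\begin{proof}
The restriction of $M$ to $H_C\cap\X^\infty$ is at most $C\mu$ on cylinders, and hence
on all measurable sets. So $M(N\cap H_C)=0$ and
$M(N\mid X_{1:t})\leq M(H_C^c\mid X_{1:t})$. The first claim follows from
Theorem~\ref{thm:law}\,(i), since $\mu(H_C)\to1$. For the second claim, apply
\eqref{eq:dom} to a machine that chooses $y$ with probability $Q(y)$ and prints
$ya^\infty$. This gives $M(N\cap\Gamma_x)\tgeq\mu(x)\tau_{|x|}$.
\qed
\end{proof}

The rate can also be expressed through prefix complexity $K$. Apply
Theorem~\ref{thm:tree} to $f(a^n):=2^{-K(n)}\tgeq\omega_n$ and the point mass at
$a^\infty$. It shows that $\tau_t^{-1}\sum_{n\geq t}2^{-K(n)}$ has a positive finite
limit. As $\tau_{t+1}/\tau_t\to1$, we get $2^{-K(t)}=o(\tau_t)$. Hence
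$m(t):=\min_{n\geq t}K(n)$ satisfies $2^{-m(t)}=o(\tau_t)$; see \cite{Gac83,And16} for
the gap between these two scales. So the lower bound $2^{-m(t)}$ on the doubt given in
\cite{LH15} is not tight. In particular, the two-sided estimate $3^{-t}2^{-m(t)}$ for
$M(\Hr^c\cap\Gamma_{X_{1:t}})$ in \cite[Sec.~4.4]{LH15} has to be replaced by
$3^{-t}\tau_t$, in probability.

\subsection{Individual Strings}

We first determine the random strings on which the doubt is infinitely often of order
$\tau_t$. The result is analogous to Miller's characterization of 2-randomness by
infinitely many prefixes of maximal prefix complexity~\cite{Mil09,Bau15}.

\begin{theorem}[Optimal Confirmation Is 2-Randomness]\label{thm:2random}
Let $H$ be falsifiable and unverifiable, and let $X\in H$ be $\mu$-Martin-L\"of random.
Then $c_H(X)<\infty$ if and only if $X$ is $\mu$-2-random.
\end{theorem}
\begin{proof}
Take $f$ from Lemma~\ref{lem:tail}\,(i). By \eqref{eq:doubt} and
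$M(X_{1:t})\teq\mu(X_{1:t})$, we have $c_H(X)=\infty$ iff $Z_t(X)\to\infty$.

Suppose that $Z_t(X)\to\infty$. Let $\mu_s(x)\downarrow\mu(x)$ be computable rational
approximations. We enumerate a set $S_n$ as follows. At stage $s$, go through the
strings $x$ with $|x|<s$. If $x$ is not yet in $S_n$ and
$F_s(x)>2^n\mu_s(x)(\Omega_s-\Omega_{|x|})$, add the block $D=[x;|x|,s)$ to $S_n$. This
block satisfies $f(D)>2^nQ(D)$. An earlier block $[x';|x'|,s')$ is contained in $D$ if
$x\sqsubseteq x'$. Otherwise it is disjoint from $D$, because it does not contain $x$.
So at every stage $S_n$ is a disjoint union of added blocks, and $Q(S_n)\leq2^{-n}$.
Every $x$ with $F(x)>2^n\mu(x)\tau_{|x|}$ eventually enters $S_n$. By
Lemma~\ref{lem:cover}, $X$ is not $\mu$-2-random.

Conversely, suppose that $X$ is not $\mu$-2-random. By Lemma~\ref{lem:vL} there are
uniformly effectively open sets $O_n\ni(X,\Omega)$ with
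$(\mu\times\lambda)(O_n)\leq4^{-n}$. Let $S_n$ be the set of strings $y$ whose rectangle
$(\Gamma_y\cap\X^\infty)\times[\Omega_{|y|},\Omega_{|y|+1}]$ is contained in $O_n$. By
compactness these sets are uniformly c.e. The rectangle of $y$ has measure $Q(y)$, and
different rectangles overlap in null sets, so $Q(S_n)\leq4^{-n}$. Therefore
$g(y):=\sum_{n\geq1}2^nQ(y)\one[y\in S_n]$ is a mass function. Since $O_n$ is open, for
large $t$ all finite extensions of $X_{1:t}$ belong to $S_n$. For these $t$ we have
$G(X_{1:t})\geq2^n\mu(X_{1:t})\tau_t$. Lemma~\ref{lem:tail}\,(ii) now gives
$Z_t(X)\to\infty$.
\qed
\end{proof}

Theorem~\ref{thm:law} identifies the lower envelope of the doubt. The next theorem
gives its upper envelope. Series criteria of this kind are familiar from the
oscillations of initial segment complexity~\cite{MY11}.

\begin{theorem}[Integral Test for the Doubt]\label{thm:test}
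Let $H$ be falsifiable and let $\psi:(0,1]\to(0,\infty)$ be nondecreasing.
\begin{enumerate}[(i)]
\item If $\int_0^1d\xi/\psi(\xi)<\infty$, then
$M(H^c\mid X_{1:t})/\psi(\tau_t)\to0$ for almost every $X\in H$.
\item Suppose that $H$ is unverifiable, and that $\mu$ is i.i.d.\ and gives some symbol
$a$ probability $p\in(0,1)$. If $\int_0^1d\xi/\psi(\xi)=\infty$, then almost surely
$\limsup_tM(H^c\mid X_{1:t})/\psi(\tau_t)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $f$ from Lemma~\ref{lem:tail}\,(i). Then $Y_t:=F(X_{1:t})/\mu(X_{1:t})$ is a
nonnegative supermartingale, and $\E Y_t\tleq\tau_t$ by \eqref{eq:super} and
Lemma~\ref{lem:BL}. Let $t_k$ be the first $t$ with $\tau_t\leq2^{-k}$. For fixed
$\eps>0$, the maximal inequality gives
\[
\mu\Big(\sup_{t\geq t_k}Y_t>\eps\,\psi(2^{-k-1})\Big)
\tleq\frac{2^{-k}}{\psi(2^{-k-1})}
\leq4\int_{2^{-k-2}}^{2^{-k-1}}\frac{d\xi}{\psi(\xi)} .
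\]
By the Borel--Cantelli lemma, only finitely many of these events occur. For large $t$,
choose $k$ with $2^{-k-1}<\tau_t\leq2^{-k}$ to obtain $Y_t\leq\eps\psi(\tau_t)$.
Finally, $M(H^c\mid X_{1:t})\leq Y_t/w_\mu$ for $X\in H$.

(ii) Choose a computable sequence $\ell_s\geq1$ with $p^{\ell_s}\leq\omega_s$, and let
$n_s:=\sum_{r<s}\ell_r\geq s$. Define a mass function by
$g(ua^{\ell_s}):=\omega_s\mu(u)$ for $|u|=n_s$, and $g:=0$ elsewhere. If $X_{1:n_s}$ is
followed in $X$ by $j\leq\ell_s$ copies of $a$, then at time $t=n_s+j$ we have
\begin{equation}\label{eq:run}
G(X_{1:t})\geq\omega_s\,\mu(X_{1:n_s})=\omega_s\,p^{-j}\mu(X_{1:t}).
\end{equation}
Fix $q>0$. Since the integral diverges, $\psi(\xi)\to0$ as $\xi\to0$. So for large $s$,
the least $j_s\geq0$ with $\omega_sp^{-j_s}\geq q\psi(\tau_s)$ is at most $\ell_s$. Let
$A_s$ be the event that $X_{1:n_s}$ is followed by $a^{j_s}$. These events are
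independent, and
\[
\mu(A_s)=p^{j_s}\geq\min\Big\{1,\frac{p\,\omega_s}{q\,\psi(\tau_s)}\Big\}.
\]
For large $s$ we have $\tau_s\leq2\tau_{s+1}$ by Lemma~\ref{lem:slow}, and thus
$\omega_s/\psi(\tau_s)\geq\int_{\tau_{s+1}}^{\tau_s}d\xi/\psi(2\xi)$. Hence
$\sum_s\mu(A_s)=\infty$, and almost surely infinitely many $A_s$ occur. When $A_s$
occurs, \eqref{eq:run} and $t=n_s+j_s\geq s$ give
$G(X_{1:t})\geq q\psi(\tau_t)\mu(X_{1:t})$. The claim follows from
Lemma~\ref{lem:tail}\,(ii), since $q$ is arbitrary and $M(X_{1:t})/\mu(X_{1:t})$ is
almost surely bounded.
\qed
\end{proof}

For example, in a noisy i.i.d.\ world without non-black ravens, the doubt in $\Hr$
almost surely exceeds $\tau_t\log(1/\tau_t)$ infinitely often, and exceeds
$\tau_t\log^{1+\eps}(1/\tau_t)$ only finitely often.

\subsection{Normalized Solomonoff Prior}

Normalization hands the weight of the programs that stop printing to the programs that
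continue. With $\rho(y):=M(\{y\})/M(y)$, we have for $x\sqsubseteq z$
\begin{equation}\label{eq:N}
\frac{\Mn(z)}{\Mn(x)}=\frac{M(z)}{M(x)}\,\Pi(x,z),\qquad
\Pi(x,z):=\prod_{x\sqsubseteq y\sqsubset z}\frac1{1-\rho(y)}\geq1 .
\end{equation}
On noisy data, enough of this weight reaches non-black ravens to change the rate.

\begin{theorem}[Noise Slows Down Confirmation for $\Mn$]\label{thm:norm}
Let $H=\Hr$.
\begin{enumerate}[(i)]
\item If $X\in H$ is computable, then $\Mn(H^c\mid X_{1:t})\teq\tau_t$.
\item Let $\mu$ be a computable i.i.d.\ measure with $\mu(H)=1$ and
$p:=\mu(\BR)\in(0,1)$. For almost every $X$ there is an $\eta>0$ such that for all
large $t$,
\[
\tau_t^{\,1-\eta}\;\leq\;\Mn(H^c\mid X_{1:t})\;\leq\;\tau_t^{\,\eta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $x:=X_{1:t}$.

(i) The set $H^c\cap\Gamma_x$ is a disjoint union of cylinders, so the lower bound
follows from \eqref{eq:N} and Theorem~\ref{thm:law}. For the upper bound, let
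$H_X\subseteq H$ be the hypothesis that is falsified by every string that is not a
prefix of $X$. The minimal extensions of $x$ outside $H_X$ are the strings $z=X_{1:n}a$
with $n\geq t$ and $a\neq X_{n+1}$. By \eqref{eq:N} they satisfy
$\Pi(x,z)=\Pi(x,X_{1:n+1})\leq1/M(\{X\})$. Therefore
$\Mn(H^c\mid x)\tleq M(H_X^c\mid x)\tleq\tau_t$ by Theorem~\ref{thm:law}.

(ii) Almost every $X$ lies in some $H_C$, and we fix such a $C$. We have
$H_C\subseteq H$, because $\mu$ vanishes on strings that contain $\nBR$. By
Theorem~\ref{thm:test}\,(i) we may assume that
\begin{equation}\label{eq:HC}
M(H_C^c\mid x)\leq\tau_t^{3/4}\qquad\text{for all large }t.
\end{equation}
Let $T$ be the set of minimal finite extensions of $x$ outside $H_C$.

\medskip\noindent
\emph{Upper bound.}
Put $M^-:=M-\frac12w_\mu\mu$, $\theta:=w_\mu/(2C)$, and $q:=1/(1-\theta)$. For all $y$
we have $M^-(y)\geq M(y)/2$ and $M^-(y)-\sum_aM^-(ya)=M(\{y\})$. For $y\in H_C$ we also
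have $M^-(y)\leq M(y)/q$, so Bernoulli's inequality gives
\[
0<\frac{\sum_aM^-(ya)}{M^-(y)}\leq1-q\rho(y)\leq(1-\rho(y))^q .
\]
Normalizing $M^-$ yields a measure, under which the cylinders of the prefix-free set $T$
have conditional probability at most one given $x$. All proper prefixes of elements of
$T$ lie in $H_C$. The analogue of \eqref{eq:N} for $M^-$ therefore gives
\[
1\geq\sum_{z\in T}\frac{M^-(z)}{M^-(x)}\,\Pi(x,z)^q
\geq\frac12\sum_{z\in T}\frac{M(z)}{M(x)}\,\Pi(x,z)^q .
\]
By H\"older's inequality with exponents $q$ and $1/\theta$, and by \eqref{eq:HC},
\[
\Mn(H^c\mid x)\leq\sum_{z\in T}\frac{M(z)}{M(x)}\,\Pi(x,z)
\leq2\,M(H_C^c\mid x)^\theta\leq2\,\tau_t^{3\theta/4}.
\]

\medskip\noindent
\emph{Lower bound.}
We construct runs of black ravens along which $\rho$ is bounded away from zero, and
place a non-black raven at the end of each run.

Choose an integer $k$ with $p\geq2^{-k/4}$. For $j\geq1$ let
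$b_j(s):=\lfloor2^{kj}\Omega_s\rfloor$, and let $n_j$ be the least $s$ with
$b_j(s)=\lfloor2^{kj}\Omega\rfloor$. Then $\tau_{n_j}<2^{-kj}$. The relation $n\neq n_j$
is c.e., since it holds iff $b_j(s)>b_j(n)$ for some $s>n$, or $n>0$ and
$b_j(n-1)=b_j(n)$.

A \emph{$j$-trap} is a string $u\,\BR^{\,i}a$ with $|u|=n_j$, $j\leq i<2j$, and
$a\neq\BR$. The probability that $X$ begins with a $j$-trap is at most $p^j$. So for
almost every $X$ there is a $j_0$ such that $X$ belongs to the set
$A\subseteq\X^\sharp$ of strings that do not begin with a $j$-trap for any $j\geq j_0$.
We fix such a $j_0$. Membership of a finite string in $A$ is a finite conjunction of
conditions $n\neq n_j$, so it is c.e. Hence $\nu(y):=\mu(y)\one[y\in A]$ defines a lower
semicomputable semimeasure.

Given a large $t$, let $j\geq j_0$ be determined by
$2^{-kj}\leq\tau_t<2^{-k(j-1)}$. Then $n_j>t$. Call an extension $u$ of $x$ of length
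$n_j$ \emph{good} iff $u\in A$ and $u\,\BR^{\,2j}\in H_C$. We claim that for large $t$
the good strings have $\mu$-probability at least $1/2$ given $x$. The first condition
fails with conditional probability at most $1-\mu(A\mid x)$, which tends to zero for
almost every $X\in A$ by Lemma~\ref{lem:hunt}. For the second condition, note that
$\mu(z)<M(z)/C$ for $z\in T$, while $\mu(x)\geq M(x)/C$. Thus
$\mu(H_C^c\mid x)\leq M(H_C^c\mid x)$. By \eqref{eq:HC}, the second condition fails with
conditional probability at most
\[
p^{-2j}\mu(H_C^c\mid x)\leq2^{kj/2}\tau_t^{3/4}\leq2^{k/2}\tau_t^{1/4}\to0 .
\]
This proves the claim.

Let $u$ be good, and let $y=u\,\BR^{\,i}$ with $j\leq i<2j$. No trap ends in $\BR$, so
$y$ and $y\BR$ belong to $A$. Every other one-symbol extension of $y$ is a $j$-trap.
Hence $\nu(\{y\})=(1-p)\mu(y)$. Since $y\in H_C$, inequality \eqref{eq:dom} yields
\[
\rho(y)\geq\delta:=w_\nu(1-p)/C .
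\]
So the string $z_u:=u\,\BR^{\,2j}\,\nBR$ satisfies $\Pi(x,z_u)\geq(1-\delta)^{-j}$.

Now consider a machine that chooses $j$ with probability $1/(j(j+1))$, guesses
$\lfloor2^{kj}\Omega\rfloor$ with $kj$ coin flips, and computes $n_j$ from its guess. It
then prints $n_j$ symbols sampled from $\mu$, followed by $\BR^{\,2j}\,\nBR$. By
\eqref{eq:dom} we get $M(z_u)\tgeq j^{-2}2^{-kj}\mu(u)$. We sum \eqref{eq:N} over the
good $u$ and use $M(x)\leq C\mu(x)$:
\[
\Mn(H^c\mid x)\geq\sum_{u\text{ good}}\frac{M(z_u)}{M(x)}\,\Pi(x,z_u)
\tgeq j^{-2}\,2^{-kj}\,(1-\delta)^{-j}.
\]
Choose $0<\eta<3\theta/4$ with $2^{k\eta}<1/(1-\delta)$. Since $2^{-kj}\teq\tau_t$, the
right side divided by $\tau_t^{1-\eta}$ tends to infinity. Both bounds in (ii) hold with
this $\eta$.
\qed
\end{proof}

In the setting of (ii) it follows that
$\Mn(\Hr^c\mid\nBnR^{\,t})/\Mn(\Hr^c\mid X_{1:t})\to0$ almost surely, however close $p$
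is to one.

\section{Discussion}

Leike and Hutter~\cite{LH15} showed that Solomonoff induction rejects a premise of
Hempel's argument. Our results show that, for accumulated evidence, it accepts the
conclusion in a strong form. A long stretch of green apples carries the same weight as a
stretch of black ravens over the same period, up to an error that tends to zero. So the
standard Bayesian solution does not describe the universal prior in the limit.
Normalization does not restore it either: $\Mn$ distinguishes noisy data from
deterministic data, but its doubt has the same order on $\BR^\infty$ as on
$\nBnR^\infty$.

The reason lies in the alternatives to $H$ that survive longest. In
Example~\ref{ex:bayes} the alternative is that some fraction of the ravens are not black,
and only ravens can test this. The universal prior also contains programs that imitate
the environment until some long computation halts, and then print a counterexample. They
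are refuted just by waiting, and their total weight is already of order $\tau_t$.
Theorem~\ref{thm:law} shows that, in probability, all other alternatives together
contribute at most the same order, and that the total settles to a constant multiple of
$\tau_t$.

That constant does depend on the data and on the machine. It is bounded below uniformly
over all environments, and it can be large only if the oracle $\emptyset''$ helps to
predict the data. It has no effect on weights of evidence. Thus any two unnormalized
Solomonoff priors asymptotically agree on Bayes factors, which is a stronger form of
machine independence than merging of opinions.

These statements are asymptotic. They do not determine the sign of a single update, nor
the ratio of the vanishing weights of one raven and one apple. By Lemma~\ref{lem:slow},
the weight of the observations between $t$ and $\phi(t)$ tends to zero in probability
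for every computable $\phi$, so appreciable evidence accumulates only over incomputably
long periods. We have also assumed a computable environment; for what can happen with
incomputable side information, see~\cite{BK26}. Finally, we do not know whether the
exponent $\log\Mn(\Hr^c\mid X_{1:t})/\log\tau_t$ converges on noisy data.

\begin{thebibliography}{99}

\bibitem{And16}
M.~Andreev. Busy beavers and Kolmogorov complexity.
In \emph{Computability in Europe}, 2016. arXiv:1703.05170.

\bibitem{AS27}
M.~Andreev and A.~Shen. Bishop's (up)crossing inequality and lower semicomputable random
reals revisited. In \emph{Timeless Machines: Computability Across Eras}, pages 124--134.
Springer, 2027.

\bibitem{BL17}
G.~Barmpalias and A.~Lewis-Pye. Differences of halting probabilities.
\emph{Journal of Computer and System Sciences}, 89:349--360, 2017. arXiv:1604.00216.

\bibitem{Bau15}
B.~Bauwens. Prefix and plain Kolmogorov complexity characterizations of 2-randomness:
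simple proofs. \emph{Archive for Mathematical Logic}, 54, 2015. arXiv:1310.5230.

\bibitem{BK26}
B.~Bauwens and G.~Kuznetsov. Solomonoff induction of selected bits and online
classification. arXiv:2610.18632, 2026.

\bibitem{BD62}
D.~Blackwell and L.~Dubins. Merging of opinions with increasing information.
\emph{Annals of Mathematical Statistics}, 33:882--886, 1962.

\bibitem{DH10}
R.~Downey and D.~Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{Dur19}
R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press,
5th edition, 2019.

\bibitem{Gac83}
P.~G\'acs. On the relation between descriptional complexity and algorithmic probability.
\emph{Theoretical Computer Science}, 22:71--93, 1983.

\bibitem{Goo60}
I.~J. Good. The paradox of confirmation.
\emph{British Journal for the Philosophy of Science}, 11:145--149, 1960.

\bibitem{Hem45}
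C.~G. Hempel. Studies in the logic of confirmation (I). \emph{Mind}, 54:1--26, 1945.

\bibitem{Hut07}
M.~Hutter. On universal prediction and Bayesian confirmation.
\emph{Theoretical Computer Science}, 384:33--48, 2007.

\bibitem{Hut09}
M.~Hutter. Open problems in universal induction \& intelligence.
\emph{Algorithms}, 2:879--906, 2009. arXiv:0907.0746.

\bibitem{KS01}
A.~Ku\v{c}era and T.~Slaman. Randomness and recursive enumerability.
\emph{SIAM Journal on Computing}, 31:199--211, 2001.

\bibitem{Lam90}
M.~van Lambalgen. The axiomatization of randomness.
\emph{Journal of Symbolic Logic}, 55:1143--1167, 1990.

\bibitem{LH15}
J.~Leike and M.~Hutter. Solomonoff induction violates Nicod's criterion.
In \emph{Algorithmic Learning Theory}, pages 349--363. Springer, 2015. arXiv:1507.04121.

\bibitem{LV08}
M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its
Applications}. Springer, 3rd edition, 2008.

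\bibitem{MT20}
W.~Merkle and I.~Titov. Speedable left-c.e.\ numbers.
In \emph{Computer Science Symposium in Russia}. Springer, 2020.

\bibitem{Mil09}
J.~S. Miller. The $K$-degrees, low for $K$ degrees, and weakly low for $K$ sets.
\emph{Notre Dame Journal of Formal Logic}, 50:381--391, 2009.

\bibitem{Mil17}
J.~S. Miller. On work of Barmpalias and Lewis-Pye: a derivation on the d.c.e.\ reals.
In \emph{Computability and Complexity}, pages 644--659. Springer, 2017.

\bibitem{MY11}
J.~S. Miller and L.~Yu. Oscillation in the initial segment complexity of random reals.
\emph{Advances in Mathematics}, 226:4816--4840, 2011.

\bibitem{Net23}
S.~Neth. A dilemma for Solomonoff prediction. \emph{Philosophy of Science}, 90, 2023.
arXiv:2206.06473.

\bibitem{RH11}
S.~Rathmanner and M.~Hutter. A philosophical treatise of universal induction.
\emph{Entropy}, 13:1076--1136, 2011.

\bibitem{ST26}
G.~Sirotenko and I.~Titov. S2a-reducibility and differentiation in Martin-L\"of random
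reals. arXiv:2608.15750, 2026.

\bibitem{Sol64}
R.~Solomonoff. A formal theory of inductive inference, parts 1 and 2.
\emph{Information and Control}, 7:1--22 and 224--254, 1964.

\bibitem{Sol78}
R.~Solomonoff. Complexity-based induction systems: comparisons and convergence theorems.
\emph{IEEE Transactions on Information Theory}, 24:422--432, 1978.

\bibitem{Vra04}
P.~Vranas. Hempel's raven paradox: a lacuna in the standard Bayesian solution.
\emph{British Journal for the Philosophy of Science}, 55:545--560, 2004.

\end{thebibliography}

\section*{List of Notation}

\begin{longtable}{lp{0.78\textwidth}}
$\X^*,\X^\infty,\X^\sharp$ & the finite strings, the infinite strings, and their union\\
$u,x,y,z$ & finite strings\\
$X$ & an infinite string, usually drawn from $\mu$\\
$\Gamma_x$ & the finite and infinite extensions of $x$\\
$\BR,\nBR$ & a black raven, a non-black raven\\
$\BnR,\nBnR$ & a black non-raven, a non-black non-raven\\
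$\mu$ & a computable measure, the environment\\
$M,\Mn$ & Solomonoff's prior and its normalization\\
$M^{\emptyset'},M^{\emptyset''}$ & Solomonoff's prior relative to the halting problem and
to its jump\\
$w_\nu$ & the constant with which $M$ dominates $\nu$, see \eqref{eq:dom}\\
$\Omega,\Omega_t$ & Chaitin's number and its fixed approximation\\
$\omega_t,\tau_t$ & the increment $\Omega_{t+1}-\Omega_t$ and the tail $\Omega-\Omega_t$\\
$\partial$ & the derivative with respect to $\Omega$, see Lemma~\ref{lem:BL}\\
$H,H^c$ & a hypothesis and its complement\\
$\Hr$ & the hypothesis that all ravens are black\\
$H_C$ & the hypothesis that $M/\mu$ never exceeds $C$\\
$c_H(X)$ & the lower limit of $M(H^c\mid X_{1:t})/\tau_t$\\
$W_{s,t}$ & the weight of evidence of the observations $X_{s+1},\dots,X_t$\\
$f,g$; $F,G$ & mass functions; their tails\\
$Q(y)$ & the weight $\omega_{|y|}\mu(y)$\\
$[x;r,v)$ & the extensions of $x$ with length at least $r$ and less than $v$\\
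$\rho,\Pi$ & the stopping probability and the normalizing factor, see \eqref{eq:N}
\end{longtable}

\end{document}
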